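# Optimal Safety Exponents under State Estimation: Small Attitude Noise Separates Lie Groups from Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Egerstedt bound the probability that a stochastic system with noisy state information leaves its safe set, and apply their safety filter both in Euclidean space and on Lie groups. We ask how small this probability can be made by any controller. The setting is their model on $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$ with isotropic Gaussian noise, a speed limit $\bar v$, and a flat wall at distance $L$. Let $\sigma^2$ be the translational noise variance. Without attitude noise, the least long-horizon exit probability decays in $L$ with exponent $2\bar v/\sigma^2$. With attitude noise and position-only measurements, we prove that the optimal exponent tends to $\bar v/\sigma^2$ as the attitude noise tends to zero, the limit $L\to\infty$ being taken first. Half of the Euclidean exponent is therefore lost. In the same limit, we determine the position-only exponent for every horizon proportional to $L$, the long-horizon exponent with an independent isotropic attitude sensor whose noise has a continuous positive density, and the growth rate of the optimal mean exit time from convex workspaces.

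## I. Introduction

### A. Background and Motivation

A safety certificate can be improved by sharpening its proof or by changing the controller. A lower bound on the exit probability that holds for all controllers limits both.

Lin and Egerstedt [1] introduce state estimation-aware stochastic control barrier functions (SEA-SCBFs) and prove a finite-time bound on the exit probability. They apply the resulting filter to linear systems and to rigid bodies. One of their examples is a differential-drive robot near a wall. Its safe set involves only position, and only position is measured. When the attitude noise is small, one might expect such a robot to be nearly as safe as a single integrator with the same speed limit.

This expectation fails for rare events. Suppose that a robot retreats from the wall at speed $\bar v$. To carry it toward the wall at speed $x$, the noise must spend energy $(x+\bar v)^2$ per step. On a Lie group, the noise can first turn the robot to a random attitude, and then produce a position record that reveals nothing about this attitude. The thrust is then uncorrelated with the wall normal, and the mean energy per step is only $x^2+\bar v^2$. The turn is paid for once, whereas the saving grows with the distance to the wall. We show that no controller can prevent this failure, and that a suitable controller admits no cheaper one in the limit of small attitude noise.

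### B. Related Work

*1) Safety for Stochastic Systems:* Exit probabilities under barrier constraints are bounded from above in [2]–[4] for a known state, and in [1], [5], [6] for an estimated state. These guarantees concern controllers that satisfy a given constraint. They do not identify the least achievable risk, and [1] leaves the tightest form of its own bound open.

*2) Limits of Sensor-Based Control:* Lower bounds for all output-feedback controllers are developed in [7], [8]. The closest to our argument is that of Pacelli and Theodorou [8], who compare the closed loop with a law under which the measurements are decoupled from the state. Their examples include a Dubins car with position-only sensing, for which a gap to the achieved cost remains. We use the same decoupling idea, but also alter the process noise, and we obtain matching bounds. An information obstruction to safe adaptation is given in [9]. Mean navigation speed under rotational diffusion and limited information is studied in [10], [11].

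*3) Unknown Control Directions:* The closest ancestor of our model is the scalar problem of Beneš, Karatzas, and Rishel [12], in which the input has an unknown constant sign. Disturbances that conceal the true model are also central to minimax adaptive control [13]. Our controller uses exponential weights [14], and the matching of the two bounds follows the pattern of Blackwell approachability [15]. To our knowledge, the exponents below have not been determined before.

### C. Contributions

All results concern $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$ with isotropic noise, as specified in Section III. The exact values on Lie groups are limits in which first $L\to\infty$ and then the attitude noise level $\nu\downarrow0$.

- For a speed-limited robot with position-only measurements, we find the optimal exponent $E$ in $P_{\rm exit}\approx e^{-EL}$ for a wall and a horizon $T=tL$ (Theorem V.1). With $s=\min\{t,1/\bar v\}$, the comparison is as follows.

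| Setting | Exponent | Long horizon |
|---|---|---|
| Certificate of [1], single integrator | $1/(2\sigma^2t)$ | $0$ |
| Best controller, $\nu=0$ | $(1+\bar vs)^2/(2\sigma^2s)$ | $2\bar v/\sigma^2$ |
| Best controller, $\nu\downarrow0$ | $(1+\bar v^2s^2)/(2\sigma^2s)$ | $\bar v/\sigma^2$ |

- At each fixed $\nu>0$, we give an explicit upper bound on this exponent. It restricts the drifts and variance proxies that any SEA-SCBF controller can realize (Corollary V.1).
- We find the long-horizon exponent when an independent attitude sensor is added (Theorem III.1). For a von Mises compass on $\mathrm{SE}(2)$, this gives the exact accuracy needed to recover the Euclidean exponent (Corollary V.2).
- For convex workspaces, a speed limit, and position-only measurements, the optimal mean exit time is the square root of the Euclidean one at exponential order (Theorem V.2). Without a speed limit, its logarithm is at least quadratic in the inradius when $\nu=0$, and at most linear for every fixed $\nu>0$ (Theorem V.3).

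### D. Organization

Section II collects standard tools. Section III proves the general lower and upper bounds. Section IV treats the linear case, Section V derives the consequences on Lie groups, and Section VI concludes.

## II. Preliminaries

### A. Probability

We write $\mathrm{KL}$ for relative entropy and $\mu[\ell]=\int\ell\,d\mu$. The relative entropy between two laws of a sequence is the expected sum of the conditional relative entropies of its terms. This chain rule and the data processing inequality can be found in [16]. Applying the latter to the indicator of an event gives the following bound.

**Lemma II.1** (Change of Measure). *For any probability measures $\mathbb P,\mathbb Q$ and any event $\mathcal A$,*
$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\log2 .$$

If $I\preceq\Gamma^{-1}\preceq(1+\delta)I$ in dimension $n$, then the Gaussian formula for relative entropy and the inequality $y-\log(1+y)\le y^2/2$ for $y\ge0$ yield
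$$\mathrm{KL}\big(\mathcal N(y_1,\sigma^2I)\,\|\,\mathcal N(y_2,\sigma^2\Gamma)\big)\le(1+\delta)\frac{\|y_1-y_2\|^2}{2\sigma^2}+\frac{n\delta^2}4 . \tag{1}$$

We also need the regret bound for exponential weights [14].

**Lemma II.2** (Exponential Weights). *Let $\ell_1,\ell_2,\dots$ be finitely many real functions on a finite set $\mathcal W$, and let $o_j=\max\ell_j-\min\ell_j$. For $K>0$, let $\mu_j$ be the distribution proportional to $\exp(K^{-1}\sum_{i<j}\ell_i)$, and put $\varphi_K(o)=\min\{o,o^2/(8K)\}$. Then, for every $W\in\mathcal W$,*
$$0\le K\log|\mathcal W|+\sum_j\big(\mu_j[\ell_j]-\ell_j(W)+\varphi_K(o_j)\big).$$

*Proof.* Hoeffding's lemma and the bound $\ell_j\le\mu_j[\ell_j]+o_j$ give $K\log\mu_j[e^{\ell_j/K}]\le\mu_j[\ell_j]+\varphi_K(o_j)$. The left sides sum to
$$K\log\Big(|\mathcal W|^{-1}\sum_{W'}e^{\sum_j\ell_j(W')/K}\Big)\ge\sum_j\ell_j(W)-K\log|\mathcal W|. \qquad\blacksquare$$

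### B. Lie Group

Let $n\in\{2,3\}$. We write elements of $\mathrm{SE}(n)$ as $(R,p)$, with product $(R,p)(Q,u)=(RQ,p+Ru)$. Matrix norms are operator norms. The exponential of a twist $(\omega,\xi)$ is
$$\big(\mathrm{Exp}(\omega^\wedge),\,J(\omega)\xi\big),\qquad J(\omega)=\int_0^1\mathrm{Exp}(s\omega^\wedge)\,ds .$$
Each singular value of $J(\omega)$ equals $1$ or $|\sin(\|\omega\|/2)|/(\|\omega\|/2)$. Hence $\|J(\omega)\|\le1$, and for $\|\omega\|\le r\le\pi$,
$$I\preceq\big(J(\omega)J(\omega)^\top\big)^{-1}\preceq(1+\delta)I,\qquad \delta=\frac{(r/2)^2}{\sin^2(r/2)}-1. \tag{2}$$
Densities on $\mathrm{SO}(n)$ are taken with respect to the Haar probability measure. This measure has mean zero as a matrix, and it has a bounded Lebesgue density in the exponential coordinates $\|\omega\|\le\pi$.

## III. Exit Probability under State Estimation Uncertainty

Following [1], let the pose $g_k=(R_k,p_k)$ start from a known $g_0$ and obey
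$$g_{k+1}=g_k\,U_k\,\mathrm{Exp}(\varepsilon_k^\wedge),\qquad z_k=p_k+\epsilon_k . \tag{3}$$
The controller may also receive attitude readings $A_k=R_k\Xi_k$. We make three assumptions.

**(A1)** The noise is $\varepsilon_k=(\omega_k,\xi_k)$, with $\omega_k\sim\mathcal N(0,\nu^2I)$ and $\xi_k\sim\mathcal N(0,\sigma^2I)$, and $\epsilon_k\sim\mathcal N(0,\sigma_z^2I)$. Here $\sigma>0$ and $\nu,\sigma_z\ge0$. All noise variables, including the $\Xi_k$, are independent.

**(A2)** Each $\Xi_k$ has a continuous, positive, conjugation-invariant density $f$ on $\mathrm{SO}(n)$.

**(A3)** Every admissible input $U=(Q,u)$ satisfies $\|u\|\le\bar v$, where $\bar v>0$. The input $(I,\bar ve_1)$ is admissible, and so is $(Q,0)$ for all $Q$ in a neighborhood of $I$.

The choice $f\equiv1$ makes the readings useless and gives exactly the position-only model of [1]. The full pose measurement of [1] couples the attitude and position errors and is not covered. Assumption (A3) holds for a speed-limited differential-drive robot. It implies that any turn in place can be completed in a fixed number $m_0\ge1$ of steps.

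A *controller* chooses $U_k$ as a measurable function of $z_{1:k}$, $A_{1:k}$, and an independent random seed. This class contains every safety filter, with any estimator and any nominal input based on these data. For a unit vector $c$, the barrier is $h(g)=L+c^\top(p-p_0)$.

**Definition III.1.** Let $P_{\rm exit}(T)=\mathbb P\{h(g_k)<0\text{ for some }k\le T\}$, and let $P^*_\nu(L,T)$ be its infimum over controllers. For $t\in(0,\infty]$, the *safety exponents* $\underline E_\nu(t)$ and $\overline E_\nu(t)$ are the lower and upper limits of
$$-\frac1L\log P^*_\nu(L,\lfloor tL\rfloor)\qquad\text{as }L\to\infty.$$
If both converge to the same number as $\nu\downarrow0$, we denote it by $E_{0+}(t)$.

We first remove the commanded rotations. For $U_k=(Q_k,u_k)$, put
$$O_k=Q_0\cdots Q_{k-1},\quad W_k=R_kO_k^\top,\quad v_k=O_ku_k,\quad B_k=A_kO_k^\top .$$
Rotate $\omega_k,\xi_k$ by $R_kQ_k$, and conjugate $\Xi_k$ by $O_k$. Each of these rotations is determined before the noise on which it acts is drawn, so isotropy preserves the joint law of the noise. With the same names for the transformed noise,
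$$W_{k+1}=\mathrm{Exp}(\omega_k^\wedge)W_k,\qquad p_{k+1}=p_k+W_kv_k+J(\omega_k)\xi_k,\qquad B_k=W_k\Xi_k . \tag{4}$$
The controller observes $z_k,B_k$ and chooses $v_k$ with $\|v_k\|\le\bar v$. It has no influence on $(W_k)$.

Next, we quantify the cost of keeping several attitudes indistinguishable.

**Definition III.2.** For a probability measure $\mu$ on $\mathrm{SO}(n)$ and $v\in\mathbb R^n$, let $M_\mu=\int W\,\mu(dW)$, $a(\mu,v)=c^\top M_\mu v$, and
$$H(\mu)=-\log\int\exp\Big(\int\log f(W^\top B)\,\mu(dW)\Big)dB .$$
The *concealment cost* is
$$D(\mu,v)=H(\mu)+\frac{\|v\|^2-\|M_\mu v\|^2}{2\sigma^2}.$$

The quantity $e^{-H(\mu)}$ is the Hellinger transform of the sensor [17]. Jensen's inequality gives $H\ge0$, and $\|M_\mu\|\le1$, so $D\ge0$. The probability density
$$q_\mu(B)=\exp\Big(H(\mu)+\int\log f(W^\top B)\,\mu(dW)\Big)$$
satisfies, by direct substitution,
$$\int\mathrm{KL}\big(q_\mu\,\|\,f(W^\top\cdot)\big)\,\mu(dW)=H(\mu). \tag{5}$$

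Consider the quadratic polynomial in $\theta$
$$\Lambda(\theta,\mu,v)=\tfrac12\sigma^2\theta^2-\theta\,a(\mu,v)-D(\mu,v).$$
Its smaller root is nonpositive. We denote its larger root by $\vartheta$ and define
$$\vartheta(\mu,v)=\frac{a+\sqrt{a^2+2\sigma^2D}}{\sigma^2},\qquad \theta_f=\min_\mu\max_{\|v\|\le\bar v}\vartheta(\mu,v). \tag{6}$$
These functions are jointly continuous, with the weak topology on $\mu$, so the extrema exist. The maximum is attained on $\|v\|=\bar v$: choose the sign of $v$ so that $a\ge0$, and then lengthen $v$. Left translation of $\mu$ shows that $\theta_f$ does not depend on $c$.

We now bound the exit probability from below. Fix $\nu>0$, $r\in(0,\pi]$, and a continuous function $\psi>0$ on $\mathrm{SO}(n)$. Let $\delta$ be as in (2), and set
$$\mathcal K\psi(W)=\mathbb E\big[\psi(\mathrm{Exp}(\omega_0^\wedge)W)\,\big|\,\|\omega_0\|\le r\big],$$
$$\gamma=\frac{n\delta^2}4-\log\mathbb P\{\|\omega_0\|\le r\}+\max\log\frac{\psi}{\mathcal K\psi}\ \ge0. \tag{7}$$

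**Lemma III.1.** *Let $\mu$ have density proportional to $\psi\,\mathcal K\psi$. Let $x(\cdot)$ be continuous on $\{\|v\|\le\bar v\}$ with minimum $x_0>0$, and suppose that for all $\|v\|\le\bar v$,*
$$(1+\delta)\Big(D(\mu,v)+\frac{(x(v)+a(\mu,v))^2}{2\sigma^2}\Big)+\gamma\le\lambda\,x(v). \tag{8}$$
*Then, for $T\ge2+(L+L^{2/3})/x_0$,*
$$P_{\rm exit}(T)\ge\exp\big(-\lambda L-O(L^{2/3})\big)\qquad\text{as }L\to\infty,$$
*uniformly over controllers and initial poses.*

*Proof.* Fix a controller. We define a second law $\mathbb Q$ for the closed loop, leaving the controller, its seed, and the errors $\epsilon_k$ unchanged.

At step $0$, draw $\omega_0$ from $\{\|\omega\|\le\pi\}$ so that $W_1\sim\mu$. Independently, draw $p_1-p_0\sim\mathcal N(0,\sigma^2I)$. At each step $k\ge1$, use fresh randomness as follows.

1. Draw $B_k$ from $q_\mu$. The controller then selects $v_k$.
2. Draw $\omega_k$ with density $\psi(\mathrm{Exp}(\omega^\wedge)W_k)/\mathcal K\psi(W_k)$ relative to its Gaussian law conditioned on $\|\omega\|\le r$.
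3. Draw $p_{k+1}-p_k$ from the Gaussian law with covariance $\sigma^2I$ and mean $M_\mu v_k-\big(a(\mu,v_k)+x(v_k)\big)c$.

The kernel $\mathcal K$ is symmetric with respect to Haar measure, because $\omega$ and $-\omega$ have the same law. Hence item 2 defines a chain that is reversible with respect to $\mu$. Items 1 and 3 do not involve this chain. Therefore, under $\mathbb Q$, the sequence $(W_k)_{k\ge1}$ is stationary with marginal $\mu$, and it is independent of all positions, measurements, and inputs.

Let $S$ be the first $k$ with $\sum_{j=1}^{k-1}x(v_j)\ge L+L^{2/3}$. Then $S\le2+(L+L^{2/3})/x_0\le T$. The event $\{k<S\}$ is determined by $v_1,\dots,v_{k-1}$.

The mean in item 3 has component $-x(v_k)$ along $c$. Thus $h(g_S)$ is at most $-L^{2/3}$ plus a centered martingale sum of variance $O(L)$. By Chebyshev's inequality,
$$\mathbb Q\{h(g_S)<0\}\ge1-O(L^{-1/3}). \tag{9}$$

It remains to bound the relative entropy of steps $0,\dots,S-1$. Under $\mathbb P$, given the past and $\omega_k$, the position increment is Gaussian with mean $W_kv_k$ and covariance $\sigma^2J(\omega_k)J(\omega_k)^\top$.

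Step $0$ contributes at most a constant $C_0$ that is independent of the controller and of $g_0$. Indeed, $\omega_0$ has a bounded density on a ball where the Gaussian density is bounded below, and (1) applies with (2) at $r=\pi$.

For $k\ge1$, we average over $(W_k)$ using its independence of $v_k$ and $\{k<S\}$. Item 1 contributes $H(\mu)$ by (5). By stationarity, item 2 contributes
$$-\log\mathbb P\{\|\omega_0\|\le r\}+\mu[\log(\psi/\mathcal K\psi)].$$
For item 3, the averaged squared distance between the two means is
$$\int\big\|(W-M_\mu)v_k+(a+x)c\big\|^2\mu(dW)=\|v_k\|^2-\|M_\mu v_k\|^2+(a+x)^2,$$
where $a$ and $x$ are evaluated at $v_k$. By (1), (2), and (8), the three contributions total at most $\lambda x(v_k)$. The chain rule therefore bounds the relative entropy by
$$C_0+\lambda\,\mathbb E_{\mathbb Q}\sum_{k=1}^{S-1}x(v_k)\le C_0+\lambda\big(L+L^{2/3}+\max x\big).$$
Lemma II.1 and (9) complete the proof. $\blacksquare$

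We next construct a matching controller. Fix $\theta>0$, a finite set $\mathcal W\subset\mathrm{SO}(n)$, a number $K>0$, and positive integers $m,n_r$. Put $k_j=j(m_0+m)$, $k_j'=k_j-m$, and $N=k_{n_r}$.

---

**Retreat Routine in Direction $c$.** For rounds $j=1,\dots,n_r$:

1. Form the distribution $\mu_j\propto\exp(K^{-1}\sum_{i<j}\ell_i)$ on $\mathcal W$.
2. Select $v^j\in\arg\min_{\|v\|=\bar v}\Lambda(\theta,\mu_j,v)$, measurably in $(c,\mu_j)$.
3. Turn in place for $m_0$ steps so that $\bar vO_ke_1=v^j$. Then drive straight at full speed for $m$ steps.
4. Score each candidate attitude by
$$\ell_j(W)=\frac{(z_{k_j}-z_{k'_j})^\top Wv^j}{\sigma^2}+\sum_{k'_j<k\le k_j}\log f(W^\top B_k).$$

---

Let $\bar\Lambda(\theta)=\max_\mu\min_{\|v\|=\bar v}\Lambda(\theta,\mu,v)$, which does not depend on $c$.

**Lemma III.2.** *For every $\theta,\eta>0$, there are parameters $\mathcal W,K,m,n_r$ and a number $\nu_0>0$ such that, for all $\nu\le\nu_0$, all unit vectors $c$, and all starting states of (4),*
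$$\mathbb E\exp\big(-\theta c^\top(p_N-p_0)\big)\le\exp\big(N(\bar\Lambda(\theta)+\eta)\big). \tag{10}$$

*Proof.* Let $\mathcal W$ be a $\rho$-net of $\mathrm{SO}(n)$, and choose $W^*\in\mathcal W$ with $\|W^*-W_0\|\le\rho$. By Lemma II.2, on every trajectory,
$$-\theta c^\top(p_N-p_0)\le K\log|\mathcal W|+\sum_j\big(G_j+\varphi_K(o_j)\big), \tag{11}$$
where
$$G_j=-\theta c^\top(p_{k_j}-p_{k_{j-1}})+\mu_j[\ell_j]-\ell_j(W^*).$$

Condition on $\omega_0,\dots,\omega_{N-1}$. By (4), this fixes $W_0,\dots,W_N$ and leaves the law of the other noise unchanged. Call the sequence *good* if $\sum_k\|\omega_k\|\le\rho$. For a good sequence, $\|W_k-W^*\|\le2\rho$ for all $k\le N$.

Fix a good sequence, and let $\mathbb E_j$ also condition on everything up to time $k_{j-1}$. Write
$$v=v^j,\qquad M=M_{\mu_j},\qquad d=(M-W^*)v/\sigma^2,\qquad b=d-\theta c.$$
Then $G_j$ is the sum of four conditionally independent terms:
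$$-\theta c^\top(p_{k_j'}-p_{k_{j-1}}),\qquad d^\top(\epsilon_{k_j}-\epsilon_{k'_j}),\qquad b^\top(p_{k_j}-p_{k'_j}),$$
$$\sum_{k_j'<k\le k_j}\Big(\int\log f(W^\top B_k)\,\mu_j(dW)-\log f(W^{*\top}B_k)\Big).$$
We bound $\log\mathbb E_j\exp(\cdot)$ for each of them.

Since $\|J\|\le1$ and $\|d\|\le2\bar v/\sigma^2$, the first two terms together contribute at most
$$C_1=m_0\sigma^2\theta^2/2+4\sigma_z^2\bar v^2/\sigma^4.$$

Each of the $m$ steps of the third term contributes at most $b^\top W^*v+\sigma^2\|b\|^2/2+2\rho\bar v\|b\|$. Completing the square eliminates the unknown attitude:
$$b^\top W^*v+\frac{\sigma^2\|b\|^2}2=\frac{\|Mv-\sigma^2\theta c\|^2-\|v\|^2}{2\sigma^2}=\Lambda(\theta,\mu_j,v)+H(\mu_j).$$

Let $w_f$ be the modulus of continuity of $\log f$. The density of $B_k$ is $f(W_k^\top B)\le e^{w_f(2\rho)}f(W^{*\top}B)$. Hence each summand of the fourth term contributes at most $-H(\mu_j)+w_f(2\rho)$.

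Choose $\rho$ so that $2\rho\bar v(\theta+2\bar v/\sigma^2)+w_f(2\rho)\le\eta/4$. The selection of $v^j$ then gives
$$\mathbb E_je^{G_j}\le\exp\big(m(\bar\Lambda+\eta/4)+C_1\big).$$
Choose $m$ so large that the right side is at most $\frac12\exp((m_0+m)(\bar\Lambda+\eta/2))$.

Both $|G_j|$ and $o_j$ are bounded by
$$\Gamma_j=C_2\Big(1+\|\epsilon_{k_j'}\|+\|\epsilon_{k_j}\|+\sum_{k_{j-1}\le k<k_j}\|\xi_k\|\Big),$$
where $C_2$ does not depend on $K$. The conditional law of $\Gamma_j$ is fixed and has all exponential moments. By dominated convergence,
$$\mathbb E_j\big[e^{G_j}(e^{\varphi_K(o_j)}-1)\big]\le\mathbb E\big[e^{\Gamma_1}(e^{\varphi_K(\Gamma_1)}-1)\big]\to0\qquad\text{as }K\to\infty.$$
We can therefore fix $K$ such that
$$\mathbb E_je^{G_j+\varphi_K(o_j)}\le\exp\big((m_0+m)(\bar\Lambda+\eta/2)\big).$$

Finally, choose $n_r$ so that $K\log|\mathcal W|+\log2\le N\eta/2$. By (11) and iterated conditioning, good sequences contribute at most half of the right side of (10). For any other sequence, the conditional expectation is at most $\exp(N(\theta\bar v+\sigma^2\theta^2/2))$. The probability of these sequences tends to zero with $\nu$, so they contribute at most the other half when $\nu_0$ is small. $\blacksquare$

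Now repeat the routine, resetting the weights every $N$ steps. An unfinished routine changes the exponential moment by at most a constant factor. Markov's inequality and a union bound give
$$P_{\rm exit}(T)\le C\sum_{k=1}^T\exp\big(-\theta L+k(\bar\Lambda(\theta)+\eta)\big), \tag{12}$$
where $C$ does not depend on $L$ or $T$.

**Theorem III.1.** *Under (A1)–(A3), the limit $E_{0+}(\infty)$ exists and equals $\theta_f$.*

*Proof.* Let $0<\theta<\theta_f$. For every $\mu$, some $v$ of norm $\bar v$ has $\vartheta(\mu,v)\ge\theta_f$. The other root of $\Lambda(\cdot,\mu,v)$ is nonpositive, so
$$\bar\Lambda(\theta)\le-\tfrac12\sigma^2\theta(\theta_f-\theta)<0. \tag{13}$$
For small $\eta$, the series in (12) converges. Hence $\underline E_\nu(\infty)\ge\theta$ for all sufficiently small $\nu$.

For the converse, fix $\psi$ and $\eta>0$, and apply Lemma III.1 with $x(v)=\eta+\sqrt{a^2+2\sigma^2D}$. Then
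$$D+\frac{(x+a)^2}{2\sigma^2}=\frac{(x-\eta)^2+x^2+2ax}{2\sigma^2}\le\frac{x(x+a)}{\sigma^2}=x\Big(\vartheta+\frac\eta{\sigma^2}\Big).$$
Since $x\ge\eta$, the lemma gives
$$\overline E_\nu(\infty)\le\lambda:=(1+\delta)\Big(\max_{\|v\|\le\bar v}\vartheta(\mu,v)+\frac\eta{\sigma^2}\Big)+\frac\gamma\eta. \tag{14}$$
Take $r=\sqrt\nu$ and let $\nu\downarrow0$. Then $\mathcal K\psi\to\psi$ uniformly, $\delta,\gamma\to0$, and $\mu$ converges to the measure with density proportional to $\psi^2$. Such measures are weakly dense. Letting $\eta\downarrow0$ and taking the infimum over $\psi$ shows that $\limsup_{\nu\downarrow0}\overline E_\nu(\infty)\le\theta_f$. $\blacksquare$

Formula (6) describes a game. The noise selects a distribution of attitudes to keep indistinguishable. The controller responds with an input that trades mean retreat speed $a$ against concealment cost $D$.

The order of limits matters. Our bound on the one-time cost $C_0$ grows like $\nu^{-2}$, so the loss appears at larger clearances as $\nu$ decreases. We claim no discontinuity at fixed $L$ and $T$.

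## IV. Safety Exponents for Linear Systems

When $\nu=0$, the matrix $W_k=W_0$ is known and (4) is a single integrator.

**Lemma IV.1.** *For $t\in(0,\infty]$ and $s=\min\{t,1/\bar v\}$,*
$$\underline E_0(t)=\overline E_0(t)=\frac{(1+\bar vs)^2}{2\sigma^2s}. \tag{15}$$

*Proof.* Every controller satisfies $h(g_k)\le L+k\bar v+\sum_{j<k}c^\top\xi_j$. Turning toward $c$ and driving straight attains this bound up to $m_0\bar v$. The Gaussian tail at $k=\lfloor sL\rfloor$ bounds the exponent above by (15). For the reverse bound, sum the Gaussian tails of this controller over $k\le tL$. The terms decay geometrically beyond $k=O(L)$, and $(1+\bar vy)^2/(2\sigma^2y)$ is minimized over $0<y\le t$ at $y=s$. $\blacksquare$

We compare (15) with [1]. Let $\mathcal F_k$ be the observation filtration and $\widetilde Y_k=\mathbb E[h(g_k)\mid\mathcal F_k]$. The SEA-SCBF constraint is
$$\mathbb E[h(g_{k+1})\mid\mathcal F_k]\ge\alpha\widetilde Y_k+\beta_k\sqrt{\operatorname{Var}[h(g_{k+1})\mid\mathcal F_k]}. \tag{16}$$
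For the single integrator with $\alpha=1$, the innovation variances are at most $\sigma^2$ and sum to $\sigma^2T+O(1)$, while the estimation variance is bounded. The certificate of [1, Theorem III.1] therefore has exponent $1/(2\sigma^2t)$, which is that of an unactuated robot.

The filter of [1] can do better than its certificate. Take $\alpha=1$, a zero nominal input, and $\beta_k$ such that the last term of (16) equals $\bar v$. Its quadratic program then returns the velocity $\bar vc$, and thus attains (15).

## V. Safety Exponents on Lie Groups

### A. Position-Only Measurement

**Theorem V.1.** *Assume (A1)–(A3) with $f\equiv1$. For $t\in(0,\infty]$ and $s=\min\{t,1/\bar v\}$,*
$$E_{0+}(t)=\frac{1+\bar v^2s^2}{2\sigma^2s}=\overline E_0(t)-\frac{\bar v}{\sigma^2}. \tag{17}$$
*Moreover, for every $\nu>0$ and $r\in(0,\pi]$,*
$$\overline E_\nu(t)\le(1+\delta)\frac{1+\bar v^2s^2}{2\sigma^2s}+\gamma s, \tag{18}$$
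*where $\delta$ is given by (2) and $\gamma=n\delta^2/4-\log\mathbb P\{\|\omega_0\|\le r\}$.*

*Proof.* Apply Lemma III.1 with $\psi\equiv1$ and a constant $x>1/s$. Then $\mu$ is Haar measure, $a=0$, and $D=\|v\|^2/(2\sigma^2)$. Condition (8) holds with
$$\lambda=(1+\delta)\frac{x^2+\bar v^2}{2\sigma^2x}+\frac\gamma x .$$
The required horizon is at most $\lfloor tL\rfloor$ for large $L$. Letting $x\downarrow1/s$ proves (18). Taking $r=\sqrt\nu$ and $\nu\downarrow0$ gives the upper bound in (17).

For the lower bound, we claim that every $\mu$ admits a vector $v$ with
$$\|v\|=\bar v,\qquad M_\mu v=ac,\qquad0\le a\le\bar v .$$
If $M_\mu$ is invertible, take $v$ along $M_\mu^{-1}c$. Otherwise, take $v$ in its kernel. Since $H=0$, this choice gives
$$\vartheta(\mu,v)=\frac{a+\bar v}{\sigma^2},\qquad\Lambda(\theta,\mu,v)=\frac{(\sigma^2\theta-a)^2-\bar v^2}{2\sigma^2}. \tag{19}$$
Thus $\theta_f\ge\bar v/\sigma^2$, and Haar measure gives equality. Because $\underline E_\nu(t)\ge\underline E_\nu(\infty)$, Theorem III.1 proves (17) for $t\ge1/\bar v$.

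For $t<1/\bar v$, set $\theta=1/(\sigma^2t)$. Then $0\le a\le\sigma^2\theta$, and (19) gives $\bar\Lambda(\theta)\le(t^{-2}-\bar v^2)/(2\sigma^2)$. This upper bound is positive. By (12), for every $\eta>0$ and all sufficiently small $\nu$,
$$\underline E_\nu(t)\ge\frac1{\sigma^2t}-t\,\frac{t^{-2}-\bar v^2}{2\sigma^2}-t\eta=\frac{1+\bar v^2t^2}{2\sigma^2t}-t\eta. \qquad\blacksquare$$

The result does not depend on $\sigma_z$, so the loss persists even with exact position measurements.

For the attitude noise $\nu=0.1$ in the $\mathrm{SE}(2)$ example of [1], the choice $r=0.4$ gives $\delta<0.014$ and $\gamma<1.6\times10^{-4}$. At this noise level, under any speed limit $\bar v$,
$$\overline E_\nu(\infty)\le1.014\,\frac{\bar v}{\sigma^2}+\frac{1.6\times10^{-4}}{\bar v}.$$

The next corollary limits any refinement of [1] that retains the drift supplied by $\beta_k$.

**Corollary V.1.** *Assume (A1)–(A3) with $f\equiv1$ and $\nu>0$, and fix $d,\bar\sigma,\bar\tau>0$. Suppose that for arbitrarily large $L$ some controller has the following two properties.*

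1. *Whenever $\widetilde Y_k\ge0$, constraint (16) holds with $\alpha=1$ and with its last term at least $d$.*
2. *Conditionally on $\mathcal F_k$, the variables $\widetilde Y_{k+1}-\mathbb E[\widetilde Y_{k+1}\mid\mathcal F_k]$ and $h(g_k)-\widetilde Y_k$ are sub-Gaussian with variance proxies $\bar\sigma^2$ and $\bar\tau^2$.*

*Then, with $\delta,\gamma$ as in Theorem V.1,*
$$\frac{2d}{\bar\sigma^2}\le(1+\delta)\frac{\bar v}{\sigma^2}+\frac\gamma{\bar v}.$$

*Proof.* The process $\exp(-2d\widetilde Y_k/\bar\sigma^2)$, stopped when $\widetilde Y_k\le L^{2/3}$, is a nonnegative supermartingale. As in [1], an exit requires either that the estimate fall to this level or that an estimation error exceed it. The maximal inequality and a union bound give
$$P_{\rm exit}(T)\le e^{-2d(L-L^{2/3})/\bar\sigma^2}+(T+1)e^{-L^{4/3}/(2\bar\tau^2)}.$$
Compare this with (18) at $t=1/\bar v$. $\blacksquare$

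The single integrator realizes $d=\bar v$ and $\bar\sigma=\sigma$. For small $\nu>0$ and position-only measurements, the same proxy permits at most about half of that drift.

### B. Attitude Measurement

Let $H_f=-\int\log f$. Inserting a point mass and Haar measure into (6) gives
$$\theta_f\le\frac1{\sigma^2}\min\Big\{2\bar v,\ \sqrt{\bar v^2+2\sigma^2H_f}\Big\}. \tag{20}$$
A sensor can therefore restore the Euclidean exponent only if $H_f\ge3\bar v^2/(2\sigma^2)$. For a standard compass model, this condition is also sufficient.

**Corollary V.2.** *Assume (A1)–(A3) with $n=2$ and $f(\phi)=e^{\kappa\cos\phi}/I_0(\kappa)$, where $\kappa\ge0$ and $I_0$ is the modified Bessel function. Then*
$$E_{0+}(\infty)=\frac1{\sigma^2}\min\Big\{2\bar v,\ \sqrt{\bar v^2+2\sigma^2\log I_0(\kappa)}\Big\}.$$

*Proof.* In the plane, $M_\mu$ is a rotation multiplied by some $y\in[0,1]$, and every such $y$ occurs. Definition III.2 gives $H(\mu)=\log I_0(\kappa)-\log I_0(\kappa y)$. On $\|v\|=\bar v$, the cost $D$ is constant and the largest value of $a$ is $\bar vy$. Hence
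$$\sigma^2\max_v\vartheta(\mu,v)=\bar vy+\sqrt{\bar v^2+2\sigma^2\big(\log I_0(\kappa)-\log I_0(\kappa y)\big)}.$$
The function $\log I_0$ is convex, being a cumulant generating function. The right side is therefore concave in $y$, and its minimum is at $y=0$ or $y=1$. Theorem III.1 completes the proof. $\blacksquare$

### C. Convex Workspaces

Let $\Omega\subset\mathbb R^n$ be a closed convex set that contains the unit ball around $p_0=0$ and contains no ball of larger radius. Let $\tau$ be the first time at which $p_k\notin L\Omega$, and let $\mathcal T_\nu(L)$ be the supremum of $\mathbb E\tau$ over controllers.

We use the following geometric fact. For every point $p$, some half-space containing $L\Omega$ has signed clearance at most $L$ at $p$. For an interior point, take a supporting half-space at a nearest boundary point. For any other point, use separation.

**Theorem V.2.** *Under (A1)–(A3), $L^{-1}\log\mathcal T_0(L)\to2\bar v/\sigma^2$. As $\nu\downarrow0$, both the lower and the upper limit of $L^{-1}\log\mathcal T_\nu(L)$ over $L\to\infty$ converge to $\theta_f$. For position-only measurements, $\theta_f=\bar v/\sigma^2$.*

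*Proof.* Condition on the whole past at any time. The continuation is a controller started from a fixed pose. Apply Lemma III.1 to the half-space above, enlarged to have clearance exactly $L$. By rotating the world frame, the constants are the same for every normal direction.

Thus each window of $T=O(L)$ steps contains an exit with conditional probability at least $e^{-\lambda L-o(L)}$, with $\lambda$ as in (14). It follows that $\mathbb E\tau\le Te^{\lambda L+o(L)}$. The limits following (14) give the upper bound $\theta_f$. For $\nu=0$, use the Gaussian tail in Lemma IV.1 instead.

For the lower bound, fix $0<\theta<\theta_f$. By (10) and (13), for small $\nu$ there is a routine whose displacement $\Delta$ satisfies $\mathbb Ee^{-\theta c^\top\Delta}\le q<1$, uniformly over $c$ and the starting state. For $\nu=0$, one turn followed by a long straight run has this property for every $0<\theta<2\bar v/\sigma^2$.

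Start each routine with $c=-z/\|z\|$, where $z=p+\epsilon$ is the current position measurement. Use any $c$ initially or if $z=0$. Then $\big\|c+p/\|p\|\big\|\le2\|\epsilon\|/\|p\|$ for $p\ne0$. Also, $\|\Delta\|\le\Gamma:=N\bar v+\sum\|\xi_k\|$, where the sum runs over the routine. Consequently,
$$\|p+\Delta\|-\|p\|\le-c^\top\Delta+\min\Big\{2\Gamma,\ \frac{4\|\epsilon\|\Gamma+\Gamma^2}{2\|p\|}\Big\}.$$

Dominated convergence as $\|p\|\to\infty$ gives constants $q'<1$ and $C$ such that
$$\mathbb E\big[e^{\theta\|p+\Delta\|}\mid p\big]\le q'e^{\theta\|p\|}+C\qquad\text{for all }p.$$
Hence $C'=\sup_k\mathbb Ee^{\theta\|p_k\|}$ is finite and independent of $L$. Therefore $\mathbb P\{\tau\le T\}\le C'Te^{-\theta L}$, which implies $\mathbb E\tau\ge\frac12\lfloor e^{\theta L}/(2C')\rfloor$. $\blacksquare$

Removing the speed limit widens the separation.

**Theorem V.3.** *Assume (A1) and (A2), and let every $U_k\in\mathrm{SE}(n)$ be admissible. Then*
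$$\liminf_{L\to\infty}\frac{\log\mathcal T_0(L)}{L^2}\ge\frac1{2(\sigma^2+\sigma_z^2)},$$
*whereas $\log\mathcal T_\nu(L)=O(L)$ for every fixed $\nu>0$.*

*Proof.* For $\nu=0$, take $v_0=0$ and $v_k=-W_0^\top z_k$. Then $p_{k+1}=\xi_k-\epsilon_k$ for $k\ge1$. A Gaussian tail bound and a union bound prove the first claim.

Let $\nu>0$ and $\sigma'=2\sigma/\pi$. For $\|\omega\|\le\pi$, the covariance of $J(\omega)\xi_k$ lies between $\sigma'^2I$ and $\sigma^2I$. Its density is therefore at least $(2/\pi)^n$ times that of $\mathcal N(0,\sigma'^2I)$. Since $f$ is bounded below, the law of $(\mathrm{Exp}(\omega_k^\wedge),J(\omega_k)\xi_k,\Xi_{k+1})$ dominates a constant $q>0$ times
$$\text{Haar}\otimes\mathcal N(0,\sigma'^2I)\otimes\text{Haar}.$$
Over $T$ steps we thus have $\mathbb P\ge q^T\mathbb Q$, where $\mathbb Q$ is the closed-loop law driven by this product noise.

Condition on the seed. Choose a half-space containing $L\Omega$, with inward normal $c$, whose clearance at $p_0+W_0v_0$ is at most $L$. Under $\mathbb Q$, each $W_k$ with $k\ge1$ is Haar distributed and independent of the collection formed by $v_0,\dots,v_k$, the earlier attitudes, and all translational noise. Thus $c^\top W_kv_k\le0$ with conditional probability at least $1/2$.

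Each translational noise term has component at most $-1$ along $c$ with a fixed probability $q''>0$. If all these events occur for $T=\lceil L\rceil+1$ steps, the robot exits. This has probability at least $(qq''/2)^T$ under $\mathbb P$. The argument applies in every window, conditionally on the past, so $\mathbb E\tau\le T\,(2/(qq''))^T$. $\blacksquare$

## VI. Conclusion

We have determined how far the exit probability bound of [1] can be improved, at exponential order, for speed-limited rigid bodies near a wall in the limit of small isotropic attitude noise. In Euclidean space, feedback can replace the term $L^2$ in the exponent $L^2/(2\sigma^2T)$ by $(L+\bar vT)^2$ when $T\le L/\bar v$. On $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$ with position-only measurements, the best replacement is $L^2+\bar v^2T^2$. An attitude sensor can thus double the long-horizon exponent even when the safe set does not involve attitude. The exact exponent at a fixed positive level of attitude noise remains open.

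## References

[1] R. Lin and M. Egerstedt, "Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups," arXiv:2601.16198, 2026.

[2] R. K. Cosner, P. Culbertson, A. J. Taylor, and A. D. Ames, "Robust safety under stochastic uncertainty with discrete-time control barrier functions," in *Robotics: Science and Systems*, 2023.

[3] R. K. Cosner, P. Culbertson, and A. D. Ames, "Bounding stochastic safety: Leveraging Freedman's inequality with discrete-time control barrier functions," arXiv:2403.05745, 2024.

[4] P. Mestres, B. Werner, R. K. Cosner, and A. D. Ames, "Probabilistic control barrier functions: Safety in probability for discrete-time stochastic systems," arXiv:2510.01501, 2025.

[5] J. Zhao, Z. Cai, and X. Yin, "Output-feedback safe control of discrete-time stochastic systems with chance constraints," arXiv:2604.12956, 2026.

[6] M. Vahs, J. Verhagen, and J. Tumova, "Safety-critical control under partial observability: Reach-avoid POMDP meets belief space control," arXiv:2603.10572, 2026.

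[7] A. Majumdar, Z. Mei, and V. Pacelli, "Fundamental limits for sensor-based robot control," *International Journal of Robotics Research*, 2023.

[8] V. Pacelli and E. A. Theodorou, "Fundamental limits for sensor-based control via the Gibbs variational principle," arXiv:2603.18454, 2026.

[9] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[10] J. M. Betancourt, M. P. Leighton, T. Emonet, B. B. Machta, and M. C. Abbott, "Discrete turn strategies emerge in information-limited navigation," arXiv:2602.23324, 2026.

[11] K. S. Olsen, M. Tarama, and H. Löwen, "Information bound on navigation speed in smart active matter," arXiv:2602.23988, 2026.

[12] V. E. Beneš, I. Karatzas, and R. W. Rishel, "The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law," in *Applied Stochastic Analysis*, Gordon and Breach, 1991.

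[13] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," in *Learning for Dynamics and Control*, 2021.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.

[16] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[17] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge University Press, 1991.
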